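# How Much Bread Does a Symmetric Tensor Sandwich Need? Sharp Bounds for Adaptive Completion with Arbitrary Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tensor Sandwich algorithm completes a low CP-rank tensor from a few slices and fibers, provided that one factor matrix is incoherent and the chosen slices separate the components. We ask what happens when both hypotheses are replaced by symmetry. We give a deterministic adaptive algorithm that recovers every real symmetric tensor of order $d\ge3$, side length $n$, and at most $r$ linearly independent components. It reads $O(n^2r^{1/3}+nr^2)$ entries when $d$ is odd and $O(n^2+nr^2)$ entries when $d$ is even. The first term of each bound is necessary even for randomized algorithms, up to a logarithmic factor at very small rank. In particular, for fixed odd $d$ and $n^{\epsilon}\le r\le n^{3/5}$, the sample complexity is $\Theta(n^2r^{1/3})$. For order three, a vanishing fraction of the entries suffices if and only if $r=o(n)$.

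## I. Introduction

Let $d\ge 3$, and let $\mathcal T\in(\mathbb R^n)^{\otimes d}$ have the symmetric CP-decomposition
$$\mathcal T=\sum_{\ell=1}^{\rho}\lambda_\ell\, a_\ell^{\circ d},\tag{1.1}$$
where $a^{\circ d}$ is the outer product of $d$ copies of $a\in\mathbb R^n$. We wish to recover $\mathcal T$ exactly from few entries. Each location may be chosen after seeing the earlier values.

Haselby, Karnik and Iwen [1] study this problem for order-three tensors with factor matrices $A,B,C\in\mathbb R^{n\times r}$. They complete $s$ slices (the "bread"), diagonalize them, and then read $r$ fibers, using $O(s\mu_0nr\log^2r)$ entries in all. They assume that $A$ and $B$ have full column rank, that every $s\times r$ submatrix of $C$ has Kruskal rank at least two, and that the *coherence* $\frac nr\max_i\|P_{\operatorname{col}(A)}e_i\|_2^2$ is at most $\mu_0$. They remark that completion problems always need a hypothesis like the last one.

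The tensors $e_i\circ e_j\circ e_k$ justify that remark, but they are not symmetric. This suggests a question. *If the factor matrices coincide and only full column rank is assumed, how many entries are needed?* In general one must then take $\mu_0=n/r$ and $s=n$, and the bound of [1] says nothing.

For $r\le n$, let $\mathbb S_d(n,r)$ be the class of tensors (1.1) for which

1. $0\le\rho\le r$ and the weights $\lambda_\ell$ are nonzero real numbers, and
2. the factor matrix $A=[a_1\ \cdots\ a_\rho]$ has full column rank.

The components may be sparse, nearly parallel, and of either sign. Our main results are as follows.

**Theorem 1.** *There is a deterministic adaptive algorithm (Algorithm 2) that recovers the decomposition (1.1), up to order and scaling, of every $\mathcal T\in\mathbb S_d(n,r)$. It reads at most*
$$n^2+2nr^2\ \text{ entries if $d$ is even},\qquad 4n^2r^{1/3}+3nr^2\ \text{ entries if $d$ is odd}.$$
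*It does not need to know $r$, and it uses $\operatorname{poly}(n,d)$ exact arithmetic operations and eigendecompositions.*

Let $q_d(n,r)$ be the least $Q$ such that some randomized adaptive algorithm, reading at most $Q$ entries, completes each tensor in $\mathbb S_d(n,r)$ with probability at least $2/3$. Its running time is unrestricted.

**Theorem 2.** *Fix $d\ge3$ and $\epsilon\in(0,1]$. There is $c>0$ such that the following hold for all large $n$.*

*(a) If $d$ is even and $2\le r\le n$, then $q_d(n,r)\ge n(n-1)/3-1$.*

*(b) If $d$ is odd and $3\le r\le n$, then $q_d(n,r)\ge c\,n^2(r/\log n)^{1/3}$. If also $r\ge n^\epsilon$, then $q_d(n,r)\ge c\,n^2r^{1/3}$.*

*(c) If $9\le r\le n$, then $q_3(n,r)\ge\frac1{126}\binom r3-1$.*

Together the two theorems give
$$q_d(n,r)=\begin{cases}\Theta(n^2), & d\text{ even},\ 2\le r\le n^{1/2},\\[2pt] \Theta(n^2r^{1/3}), & d\text{ odd},\ n^\epsilon\le r\le n^{3/5}.\end{cases}$$
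They also show that $q_3(n,r)=o(n^3)$ exactly when $r=o(n)$.

If a coherence bound is available, it affects only a term that is independent of $n$.

**Corollary 3.** *Let $\mathcal T\in\mathbb S_d(n,r)$ have exactly $r$ components and coherence at most $\mu_0$. For $\delta\in(0,1)$ put $m=\lceil\mu_0r\log(r/\delta)\rceil$. Then $\mathcal T$ can be completed with probability at least $1-\delta$ from at most $nr+4m^2r^{1/3}+3mr^2$ entries.*

The algorithm has three stages. First, it reads the diagonal fibers $\mathcal T_{j,\dots,j,:}$ and adds fibers until a closure condition holds. Second, it applies simultaneous diagonalization to the observed entries. For even $d$ this finds the components. For odd $d$ it may leave unresolved some groups of components that differ only in scale and in the signs of their entries, but it does reveal their supports. Third, it uses those supports to choose about $r^{1/3}$ slices to read in full, together with small patches of other slices. These expose the remaining components.

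The exponent $1/3$ comes from a balance. A component supported on $pn$ indices appears in one of about $1/p$ random slices, at cost $n^2/p$. Reading a separate $pn\times pn$ patch for each of $r$ such components costs $rp^2n^2$. The two costs agree at $p=r^{-1/3}$.

### A. Related Work

Adaptive completion of incoherent tensors was studied by Krishnamurthy and Singh [3]. The sequel [2] to [1] removes a logarithm and treats higher orders, while keeping the coherence and Kruskal hypotheses. Zhang's Cross scheme [4] completes an order-three tensor from $O(nr+m^3)$ entries, given sets of $m$ indices on which the factors have full rank. In our setting, finding such a set is the main difficulty.

The closest results without incoherence concern *orthogonal* symmetric tensors. Bhojanapalli and Sanghavi [5] complete them from about $n^{3/2}$ samples, up to factors in the rank and condition number. Their sampling distribution is built from the row norms of the unknown factor matrix. Song, Woodruff and Zhang [6] compute approximate orthogonal decompositions in sublinear time from estimates of slice norms. They obtain these estimates for even order with positive weights, and for order three with small rank. Theorem 1 needs no orthogonality, conditioning, positivity or side information. We know of no earlier $o(n^3)$ bound for the whole class $\mathbb S_3(n,r)$.

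The same class has been studied as sums of powers of independent linear forms [7], [8]. There one is given all coefficients, or may evaluate the polynomial at arbitrary points. A single evaluation combines all entries of the tensor, so those algorithms do not bound the number of entries read.

We use several known ideas. Simultaneous diagonalization is the method of Jennrich and of Leurgans, Ross and Abel [9]. Our closure condition resembles flat extension for moment matrices [10]. The splitting in Lemma 4 is the stabilizer argument used for componentwise products of codes [11]. The row sampling in Corollary 3 is as in [12], and its final step is the fiber sampler of [1]. The sharp form of Theorem 2(b) uses Conlon's lower bound for the Zarankiewicz problem [13].

## II. Proof of Theorem 1

Write $x_1,\dots,x_n\in\mathbb R^\rho$ for the rows of $A$, so that $x_i(\ell)=a_\ell(i)$. Products, powers and quotients in $\mathbb R^\rho$ are taken entrywise. The indicator vector of $B\subseteq[\rho]$ is $1_B$. The support of a subspace is the union of the supports of its members. Put $\Lambda=\operatorname{diag}(\lambda_\ell)$ and
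$$\langle u,v\rangle=\sum_\ell\lambda_\ell u(\ell)v(\ell),\qquad \Phi(v)=A\Lambda v=(\langle v,x_i\rangle)_{i\in[n]}.$$
The map $\Phi$ is a bijection from $\mathbb R^\rho$ to $\operatorname{col}(A)$, and the fibers of $\mathcal T$ are
$$\mathcal T_{i_1,\dots,i_{d-1},:}=\Phi(x_{i_1}\cdots x_{i_{d-1}}).$$
The algorithm does not know the $x_i$. It stores a monomial in them as a list of indices.

### A. Growing a closed set of fibers

Begin by reading the $n$ diagonal fibers $\Phi(x_j^{d-1})$. If they all vanish then $\rho=0$ and we are done, so assume $\rho\ge1$.

A *state* consists of a known subspace $U\subseteq\operatorname{col}(A)$, a set $I\subseteq[n]$, and a set $\mathcal Z$ of monomials of degree $d-2$ in the $x_i$ with $i\in I$. For the analysis, put
$$V=\Phi^{-1}(U),\qquad X=\operatorname{span}\{x_i:i\in I\}.$$
We maintain three invariants.

- (I1) $x_j^{d-1}\in V$ for every $j\in[n]$.
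- (I2) Restriction to the coordinates in $I$ is a bijection $U\to\mathbb R^I$.
- (I3) $x_i^{d-2}\in\mathcal Z$ for every $i\in I$.

Initially $U$ is the span of the diagonal fibers. Whenever $U$ grows, Gaussian elimination enlarges $I$ to restore (I2), and we add monomials to restore (I3). Nothing is ever removed.

No column of $A$ is zero, so by (I1) the support of $V$ is all of $[\rho]$. By (I2), the map $v\mapsto(\langle v,x_i\rangle)_{i\in I}$ is a bijection $V\to\mathbb R^I$. Hence $(x_i)_{i\in I}$ is a basis of $X$, the pairing between $V$ and $X$ is nondegenerate, and
$$\dim X=\dim V=|I|\le r.\tag{2.1}$$

Call a state *closed* if every fiber $\Phi(zx_i)$ with $z\in\mathcal Z$ and $i\in I$ has been read and lies in $U$. We reach a closed state by repeatedly reading such fibers and adding them to $U$. By (2.1), this process terminates.

### B. Learning the components up to signs via simultaneous diagonalization

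Partition $[\rho]$ into *blocks* by putting $\ell$ and $\ell'$ together when $(z(\ell))_{z\in\mathcal Z}$ is a nonzero multiple of $(z(\ell'))_{z\in\mathcal Z}$. Enlarging $\mathcal Z$ can only refine this partition. In a closed state we know the matrix
$$G_z=(\langle zx_i,x_j\rangle)_{i,j\in I}$$
for every linear combination $z$ of the monomials in $\mathcal Z$.

**Lemma 4.** *In a closed state, one can find $w\in\operatorname{span}\mathcal Z$ with $G_w$ invertible. This $w$ has no zero entry, $X$ has full support, and*
$$V=wX,\qquad X=\bigoplus_B1_BX,$$
*where $B$ runs over the blocks. In the basis $(x_i)_{i\in I}$, the spaces $1_BX$ are the joint eigenspaces of the matrices $G_w^{-1}G_z$, $z\in\mathcal Z$.*

*Proof.* Closure gives $zX\subseteq V$ for all $z\in\operatorname{span}\mathcal Z$. By nondegeneracy, $G_w$ is therefore invertible exactly when multiplication by $w$ is injective on $X$.

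List $\mathcal Z$ as $z_1,z_2,\dots$ and try $w=\sum_k\theta^kz_k$ for $\theta=1,2,\dots$. If $\ell$ is in the support of $X$, then by (I3) the entry $w(\ell)$ is a nonzero polynomial in $\theta$. So at most $r|\mathcal Z|$ values of $\theta$ fail.

For a successful $w$, (2.1) gives $wX=V$. Since $V$ has full support, so do $w$ and $X$. The inclusion $zX\subseteq wX$ now says that $X$ is invariant under multiplication by $z/w$. The matrix of this multiplication is $G_w^{-1}G_z$.

The blocks are exactly the joint level sets of the vectors $z/w$. By interpolation, each $1_B$ is a polynomial in these vectors, so $1_BX\subseteq X$. The direct sum and the description of the joint eigenspaces follow. ∎

In particular, we can compute each projection $x\mapsto1_Bx$ on $X$.

Suppose that some block has $\dim 1_BX\ge2$. Choose $i,j\in I$ with $1_Bx_i$ and $1_Bx_j$ linearly independent, and add $z=x_i^{d-3}x_j$ to $\mathcal Z$. We call this a *split*. The vector $x_i^{d-2}/w$ is constant on $B$, and the constant is nonzero because $1_Bx_i\ne0$. Thus on $B$ the vector $z/w$ is a nonzero multiple of $x_j/x_i$, which is not constant. A split therefore increases the number of blocks, and fewer than $r$ splits ever occur.

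Call a closed state *reduced* if $\dim1_BX=1$ for every block. Algorithm 1 produces such a state.

> **Algorithm 1: Fiber Closure**
>
> **Input:** a state $(U,I,\mathcal Z)$. **Output:** a reduced state.
>
> 1. While some fiber $\Phi(zx_i)$ with $z\in\mathcal Z$, $i\in I$ is unread, read it, add it to $U$, and restore (I2) and (I3).
> 2. Compute $w$ and the joint eigenspaces of Lemma 4.
> 3. If an eigenspace has dimension at least two, perform a split and return to step 1.

Across all calls to Algorithm 1 we have $|I|\le r$ and $|\mathcal Z|\le2r$. These calls therefore read at most $2nr^2$ entries in total.

**Lemma 5.** *The following hold in a reduced state.*

*(a) All $a_\ell$ with $\ell$ in a block $B$ have the same support $N_B\subseteq[n]$, and $N_B$ can be computed from the observed entries.*

*(b) If $d$ is even, or if $U=\operatorname{col}(A)$, then the decomposition (1.1) can be computed from the observed entries.*

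*Proof.* Write $1_BX=\mathbb Ru_B$. We know $u_B$ as a linear combination of the $x_i$ with $i\in I$. Its support is exactly $B$, because $X$ has full support. Every member of $\mathcal Z$ is a monomial in these $x_i$, so $1_Bw$ is a nonzero multiple of $u_B^{d-2}$. Hence
$$V=wX=\bigoplus_B\mathbb R\,u_B^{d-1}.$$
By (I1), there are scalars $c_{jB}$ such that
$$x_j^{d-1}=\sum_Bc_{jB}\,u_B^{d-1}\qquad\text{for every }j\in[n].\tag{2.2}$$

(a) For $\ell\in B$, equation (2.2) shows that $a_\ell(j)\ne0$ if and only if $c_{jB}\neq0$. We have $\langle u_B^{d-1},u_{B'}\rangle=0$ for $B'\ne B$, so nondegeneracy forces $\langle u_B^{d-1},u_B\rangle\ne0$. Thus $c_{jB}\ne0$ if and only if $\langle x_j^{d-1},u_B\rangle\ne0$. This last number is a known linear combination of entries of the $j$th diagonal fiber.

(b) We first show that every block is a singleton. If $U=\operatorname{col}(A)$, the number of blocks is $\dim X=\rho$, as required. If $d$ is even, then $t\mapsto t^{d-1}$ is injective on $\mathbb R$. Equation (2.2) then gives $a_\ell/u_B(\ell)=a_{\ell'}/u_B(\ell')$ for $\ell,\ell'\in B$, and linear independence gives $\ell=\ell'$.

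For $B=\{\ell\}$, the vector $\Phi(wu_B)$ is a known combination of observed fibers and is a nonzero multiple of $a_\ell$. After absorbing these scalars into the weights, we know $A$. The diagonal fibers $A\Lambda x_j^{d-1}$ then give $\lambda_\ell a_\ell(j)^{d-1}$ for all $j$ and $\ell$, and hence every $\lambda_\ell$. ∎

This proves Theorem 1 for even $d$.

### C. Choosing the bread and learning the column space

Let $d$ be odd. By Lemma 5(b), it remains to find $\operatorname{col}(A)$. Let $b\le r$ be the number of blocks. Their supports $N_B$ are known.

**Lemma 6.** *One can find in polynomial time a set $K\subseteq[n]$ with $|K|\le\lceil b^{1/3}\rceil$ and*
$$\sum_{B:\ N_B\cap K=\emptyset}|N_B|^2\le n^2b^{1/3}.$$

*Proof.* Put $t=\lceil b^{1/3}\rceil$ and $p_B=|N_B|/n$. We choose $t$ indices in turn, allowing repetitions. After $s$ choices, let $P_s$ be the sum of $p_B^2(1-p_B)^{t-s}$ over the blocks whose supports contain no chosen index. If the next index were uniformly random, the expectation of $P_{s+1}$ would be $P_s$. By trying all $n$ indices, we can therefore ensure that $P_{s+1}\le P_s$. Consequently
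$$P_t\le P_0\le b\max_{p\ge0}p^2e^{-pt}=\frac{4b}{e^2t^2}\le b^{1/3}.\qquad∎$$

For $k\in[n]$, consider the slice
$$T_k=\mathcal T_{k,\dots,k,:,:}=\sum_\ell\lambda_\ell\,a_\ell(k)^{d-2}\,a_\ell a_\ell^T.\tag{2.3}$$
The $a_\ell$ are independent, so the column space of $T_k$ is the span of those $a_\ell$ with $a_\ell(k)\neq0$.

Read $T_k$ in full for each $k\in K$, and mark these indices. Call a block *covered* if $N_B$ contains a marked index. Let $W$ be the sum of the column spaces of the $T_k$ over all marked $k$. Then
$$W=\operatorname{span}\{a_\ell:\ell\text{ lies in a covered block}\}.\tag{2.4}$$

While some block is uncovered, choose an index $k$ in its support. Let $E$ be the union of the sets $N_B\times N_B$ over the uncovered blocks with $k\in N_B$. Each nonzero term of (2.3) either comes from a covered block or is supported in $E$. Hence
$$T_k\in (W\otimes W)+\mathbb R^E,\tag{2.5}$$
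where $\mathbb R^E$ is the space of matrices supported in $E$.

The right side of (2.5) is a known linear space of dimension at most $r^2+|E|$. A member of a known $D$-dimensional space of matrices is determined by $D$ of its entries, and Gaussian elimination finds suitable positions. Read these entries, solve for $T_k$, mark $k$, and update $W$.

There are at most $r$ such steps. A block covered by $K$ never contributes to $E$, and any other block contributes exactly once. By Lemma 6, these steps read at most $r^3+n^2r^{1/3}$ entries. At the end, (2.4) gives $W=\operatorname{col}(A)$.

> **Algorithm 2: Symmetric Sandwich**
>
> 1. Read the diagonal fibers, form the initial state, and run Algorithm 1.
> 2. If $d$ is odd:
>    - Compute the supports $N_B$ and the set $K$ of Lemma 6.
>    - Read the slices $T_k$ with $k\in K$.
>    - Cover the remaining blocks using (2.5).
>    - Set $U=W$, restore (I2) and (I3), and run Algorithm 1 again.
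> 3. Return the decomposition given by Lemma 5(b).

For odd $d$, the number of entries read is at most
$$n^2+2nr^2+(r^{1/3}+1)n^2+(r^3+n^2r^{1/3})\le4n^2r^{1/3}+3nr^2.$$
Each step is linear algebra of polynomial size, and no step uses the value of $r$. This proves Theorem 1. ∎

### D. Using a coherence bound

*Proof of Corollary 3.* Draw $m$ independent uniform indices, and let $J$ be the set obtained. Let $D_s$ be the dimension of the subspace of $\operatorname{col}(A)$ that vanishes on the first $s$ draws. The orthogonal projection onto this subspace has trace $D_s$ and diagonal entries at most $\mu_0r/n$. Its support thus has at least $D_sn/(\mu_0r)$ indices, and drawing any of them lowers the dimension. It follows that
$$\mathbb E D_m\le r\Big(1-\frac1{\mu_0r}\Big)^m\le\delta.$$
So with probability at least $1-\delta$, the rows $x_j$ with $j\in J$ span $\mathbb R^r$.

On this event, Theorem 1 applies to the subtensor indexed by $J^d$. It recovers these rows and the weights from at most $4m^2r^{1/3}+3mr^2$ entries. We abort if that budget is exceeded.

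The monomials of any positive degree in these rows span $\mathbb R^r$. Raising the degree one step at a time, select $r$ monomials of degree $d-1$ that form the columns of an invertible matrix $M$. The corresponding $r$ fibers of $\mathcal T$ form $A\Lambda M$, which determines $A$. ∎

## III. Proof of Theorem 2

Each part hides a small modification inside a fixed tensor and uses the following standard observation.

**Lemma 7.** *Let $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_M$ be distinct members of $\mathbb S_d(n,r)$. Suppose that at each position at most $\Delta$ of them differ from $\mathcal T_0$. Then $q_d(n,r)\ge(2M/3-1)/\Delta$.*

*Proof.* Fix the random choices of an algorithm that reads at most $Q$ entries, and run it on $\mathcal T_0$. All but $Q\Delta$ of $\mathcal T_1,\dots,\mathcal T_M$ give the same answers, and hence the same output. So the algorithm is correct on at most $Q\Delta+1$ of them. Averaging over its random choices gives $2M/3\le Q\Delta+1$. ∎

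### A. Hiding a pair at even order

Take $\mathcal T_0=0$ and the $\binom n2$ tensors $(e_i+e_j)^{\circ d}-(e_i-e_j)^{\circ d}$ with $i<j$. A nonzero entry of such a tensor uses only the indices $i$ and $j$, and uses $j$ an odd number of times. Since $d$ is even, it also uses $i$. Thus $\Delta=1$, and (a) follows.

### B. Hiding two sign changes at odd order

For a vector $a$, let $a^i$, $a^j$ and $a^{ij}$ be obtained by negating coordinate $i$, coordinate $j$, and both. Define
$$F_{ij}(a)=(a^i)^{\circ d}+(a^j)^{\circ d}-(a^{ij})^{\circ d}.$$
At a position where $i$ occurs $s$ times and $j$ occurs $t$ times, the entry of $F_{ij}(a)$ equals that of $a^{\circ d}$ multiplied by
$$(-1)^s+(-1)^t-(-1)^{s+t}=\begin{cases}-3,&s\text{ and }t\text{ both odd},\\ 1,&\text{otherwise}.\end{cases}\tag{3.1}$$

Let $m=\lfloor n/2\rfloor$ and $1\le b\le\lfloor r/3\rfloor$. Let $N_1,\dots,N_b\subseteq[m]$ be sets such that any three distinct indices lie together in at most $h$ of them, where $h\geq1$. Put
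$$a_\ell=1_{N_\ell}+e_{m+\ell},\qquad \mathcal T_0=\sum_{\ell=1}^ba_\ell^{\circ d}.$$
For each $\ell$ and each pair $\{i,j\}\subseteq N_\ell$, form $\mathcal T_{\ell,ij}$ by replacing $a_\ell^{\circ d}$ with $F_{ij}(a_\ell)$.

This tensor has $b+2\le r$ components. They span the same space as $a_1,\dots,a_b,e_i,e_j$, and those vectors are independent because coordinate $m+\ell'$ is nonzero only in $a_{\ell'}$. Hence $\mathcal T_{\ell,ij}\in\mathbb S_d(n,r)$. These tensors are distinct, since $\mathcal T_{\ell,ij}$ is the only one that differs from $\mathcal T_0$ at $(i,j,m+\ell,\dots,m+\ell)$.

Suppose that $\mathcal T_{\ell,ij}$ differs from $\mathcal T_0$ at some position. By (3.1), all indices of that position lie in the support of $a_\ell$, and both $i$ and $j$ occur an odd number of times. Since $d$ is odd, a third index also occurs. A given position therefore allows at most $h$ values of $\ell$ and at most $\binom d2$ pairs $\{i,j\}$.

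Let $\bar N$ be the average size of the sets. By convexity, the number of modified tensors is $\sum_\ell\binom{|N_\ell|}2\ge b\bar N(\bar N-1)/2$. For $\bar N\ge3$, Lemma 7 gives
$$q_d(n,r)=\Omega_d\big(b\bar N^2/h\big).\tag{3.2}$$
It remains to choose the sets. Take $b=\lfloor r/3\rfloor$ unless stated otherwise.

*The case $r\ge n^\epsilon$.* We use [13, Theorem 1.3] with $s=3$, which states the following. For fixed $h\ge3$ and $m\le b^{\sqrt h/6}$, there is a bipartite graph with parts of sizes $m$ and $b$, and with $\Omega_h(mb^{2/3})$ edges, in which no three vertices of the first part have $h$ common neighbors.

For $h=\lceil(12/\epsilon)^2\rceil$, the size condition holds for large $n$. Let the $N_\ell$ be the neighborhoods of the vertices in the second part. Then $\bar N=\Omega(mb^{-1/3})$, and (3.2) gives $q_d(n,r)=\Omega(n^2r^{1/3})$.

*General $r$.* If $\lfloor r/3\rfloor\le\log m$, use the single set $[m]$. Then (3.2) gives $\Omega(n^2)$, which suffices.

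Otherwise, put each index in each set independently with probability $p=((\log m)/b)^{1/3}$. The number of sets containing a given triple is binomial with mean $\log m$. By Chernoff's bound, it exceeds $6\log m$ with probability at most $2^{-6\log m}\le m^{-4}$. Also $\bar N\ge mp/2$ with probability tending to one. By a union bound over triples, some choice has both $h\le6\log m$ and $\bar N\ge mp/2$. Now (3.2) gives $\Omega(n^2(r/\log n)^{1/3})$. This proves (b).

### C. Hiding a block in the diagonal tensor

Let $d=3$. We construct a real $9\times9\times9$ tensor with independent components that is not diagonal, but agrees with the unit diagonal tensor wherever two indices coincide.

Let $\alpha$ be the negative root of $\alpha^2+3\alpha-1=0$. Let $\beta,\gamma$ be the roots of $y^2-y+2\alpha=0$, which are real and nonzero. Index a matrix $R$ by the cells of a $3\times3$ board. Set $R_{i\ell}=\alpha$ if $i=\ell$, set $R_{i\ell}=\beta$ if $i\neq\ell$ share a row or column, and set $R_{i\ell}=\gamma$ otherwise.

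If $i\ne j$ share a row or column, counting the nine cells gives
$$\sum_\ell R_{i\ell}^2R_{j\ell}=\alpha^2\beta+\alpha\beta^2+\beta^3+2\beta^2\gamma+2\beta\gamma^2+2\gamma^3.$$
If they share neither, the same formula holds with $\beta$ and $\gamma$ exchanged. The two sums are therefore $f(\beta)$ and $f(\gamma)$, where
$$f(y)=\alpha^2y+\alpha y^2-y^3+2(\beta+\gamma)(\beta^2+\gamma^2).$$
We have $\beta+\gamma=1$ and $\beta^2+\gamma^2=1-4\alpha$. For $y\in\{\beta,\gamma\}$ we also have $y^2=y-2\alpha$ and $y^3=(1-2\alpha)y-2\alpha$. Substituting,
$$f(y)=(\alpha^2+3\alpha-1)(y-2)=0.$$
For $i=j$, the sum is $\kappa=\alpha^3+4(\beta^3+\gamma^3)=1-14\alpha>0$. Thus
$$\sum_\ell R_{i\ell}^2R_{j\ell}=\kappa\,\delta_{ij},$$
which also shows that $R$ is invertible.

It follows that $\mathcal G=\kappa^{-1}\sum_\ell(R_{:,\ell})^{\circ3}$ has nine independent components and satisfies $\mathcal G_{i,i,j}=\delta_{ij}$. Since $R$ has no zero entry, every slice of $\mathcal G$ has rank nine. Every slice therefore differs from the corresponding slice of the diagonal tensor.

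Take $\mathcal T_0=\sum_{\ell\le r}e_\ell^{\circ3}$. For each nine-element set $H\subseteq[r]$, replace $\sum_{\ell\in H}e_\ell^{\circ3}$ with a copy of $\mathcal G$ on $H$. The resulting $\binom r9$ tensors lie in $\mathbb S_3(n,r)$. They are distinct, because $H$ is the set of altered slices. A position is altered only if it consists of three distinct members of $H$, so we may take $\Delta=\binom{r-3}6$. Since $\binom r9/\binom{r-3}6=\binom r3/84$, Lemma 7 gives (c). ∎

*Remark.* Independence and adaptivity are as necessary as symmetry. Without either one, $\Omega(n^3)$ entries are needed at order three, even for bounded rank.

- The symmetric tensor with ones at the permutations of $(i,j,k)$ and zeros elsewhere is a combination of the four cubes $(e_i\pm e_j\pm e_k)^{\circ3}$. Without independence, one must search for the triple.
- For $a=e_i+e_j+e_k$, the tensors $a^{\circ3}$ and $F_{ij}(a)$ both lie in $\mathbb S_3(n,3)$. By (3.1) they differ only at the permutations of $(i,j,k)$. A non-adaptive scheme with success probability $2/3$ must therefore sample every unordered triple with probability at least $1/3$.

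## IV. Conclusions and Future Work

Symmetry and linear independence suffice for exact adaptive completion from a vanishing fraction of the entries whenever $r=o(n)$. In the low-rank ranges above, the optimal cost is that of a constant number of full slices at even order, and of about $r^{1/3}$ slices at odd order. The difference comes from sign changes that the diagonal fibers cannot detect.

Our bounds do not match at all ranks. For order three and $n^{3/5}\ll r\ll n$, the complexity lies between constant multiples of $n^2r^{1/3}+r^3$ and $nr^2$, and we do not know its order. For even order it is open whether $O(n^2)$ entries suffice beyond $r=\sqrt n$. Finally, the algorithm relies on exact rank and zero tests, and we have proved no guarantee for noisy entries.
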